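# Robust Rayleigh quotient minimization at nonregular points: quadratic convergence under quadratic growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a worst-case Rayleigh quotient in $\mathbb R^n$. The known second-order eigenvalue characterization of this problem, and the quadratic convergence of the associated self-consistent-field (SCF) iteration, require twice differentiable worst-case parameters. We assume instead that the numerator and denominator are a maximum and a minimum of linear combinations of $d$ smooth homogeneous functions, with arbitrary compact coefficient sets. This holds with $d=2$ in the smooth case, and for every problem once $d$ is at least the dimension of the span of the uncertain matrices. We introduce an iteration whose step consists of $d-1$ symmetric eigenvalue problems and $d-1$ penalized robust problems on subspaces of dimension at most $2d$. The latter are solved globally, up to a relative tolerance. Near every local minimizer with quadratic growth, the iteration converges quadratically unless it finds a smaller objective value. No constraint qualification or strict complementarity is needed. The reduction is useful when $2d<n$. Under an additional nondegeneracy condition, we also extend the second-order characterization to nonsmooth points.

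## 1 Introduction

Many classifiers and filters are defined as minimizers of a Rayleigh quotient (RQ), and can therefore be computed as eigenvectors of a symmetric matrix pair. If the two matrices are only known to lie in given sets, it is natural to minimize the largest value that the quotient can take. The worst-case matrices then depend on the vector. They often jump at the solution, because a minimax solution tends to balance several worst cases. This paper shows how to retain quadratic convergence in that situation.

### 1.1 Robust Rayleigh quotient minimization

Let $\mathcal A$ and $\mathcal B$ be nonempty compact sets of real symmetric $n\times n$ matrices, $n\ge2$, with $A\succ0$ for $A\in\mathcal A$ and $B\succeq0$ for $B\in\mathcal B$. The robust RQ problem is

$$
\min_{z\ne0}\ \rho(z)=\frac{g(z)}{h(z)},\qquad g(z)=\max_{A\in\mathcal A}z^TAz,\qquad h(z)=\min_{B\in\mathcal B}z^TBz, \tag{1}
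$$

where $\rho(z)=\infty$ if $h(z)=0$.

Bai, Lu and Vandereycken [4] studied (1) for smoothly parametrized $\mathcal A$ and $\mathcal B$. They call $z$ *regular* if $h(z)>0$ and the worst-case parameters are twice continuously differentiable there. With $\mathcal G=\frac12\nabla^2g$ and $\mathcal H=\frac12\nabla^2h$, a regular local minimizer solves the nonlinear eigenvalue problem with eigenvector dependence (NEPv)

$$
\mathcal G(z)z=\lambda\mathcal H(z)z
$$

for the smallest positive eigenvalue of the pair. If that eigenvalue is simple, the condition is also sufficient [4, Theorem 2], and the SCF iteration converges locally quadratically [4, Theorem 3]. The nonregular case is left open in [4, §7].

We say that $\rho$ has *quadratic growth* at $z_*$ if $\rho(z_*)<\infty$ and, for some $\gamma>0$,

$$
\rho(z)\ge\rho(z_*)+\gamma\sin^2\angle(z,z_*)\qquad\text{for all $z$ near $z_*$.} \tag{2}
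$$

At a regular point, (2) is equivalent to the simple-eigenvalue condition of [4]; see Remark 1. We keep (2) and drop regularity.

### 1.2 Background and related work

Later Newton-type methods for NEPv [10, 13, 16] also require differentiable coefficient matrices. The nonsmooth problem of minimizing the maximum of two RQs is solved by a Rayleigh quotient iteration in [14].

Projection onto eigenvectors and their derivatives, followed by a global solution of the small problem, is the basis of subspace methods for eigenvalue optimization. Superlinear convergence is proved in [11] under smoothness and nondegeneracy assumptions, and [12] treats a nonsmooth case with one parameter. Our iteration follows this pattern.

Problem (1) can also be viewed as a composite optimization problem. Newton's method for such problems converges quadratically for piecewise linear-quadratic outer functions under second-order and nondegeneracy conditions [6]. For finitely many constraints, stabilized sequential quadratic programming needs no constraint qualification, but it needs one multiplier that satisfies the second-order sufficient condition [7]. Quadratic growth is weaker than that [1]. The closest result under quadratic growth is due to Anitescu [2]. He obtains superlinear convergence for finitely many constraints, under the Mangasarian–Fromovitz condition, from nonconvex quadratically constrained subproblems in all $n$ variables.

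We use three further known devices. These are second-order corrections [8], the detection of dependent gradients by a singular value decomposition [9], and a proximal term of high order [15].

### 1.3 Contributions and outline

We describe the nonsmoothness of (1) by a *model of size $d$* (Definition 1). Every problem has a model, and every regular point has one of size two. Our results are the following.

- Near any point with quadratic growth, Algorithm 1 converges quadratically unless it finds a smaller value of $\rho$ (Theorem 3). Its subspaces have dimension at most $2d$. The coefficient sets of the model are arbitrary, and multipliers need not be unique. The point may even be a limit of other local minimizers.
- For models made of quadratic forms, the same holds with any order $q\ge2$, using subspaces of dimension at most $d^{q-1}+d$ (Theorem 4).
- If the model is valid on the initial sublevel set, every accumulation point solves an NEPv (Theorem 5).
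- If the gradients of the model have rank $d-1$ and zero is not a multiplier, quadratic growth is equivalent to a definiteness condition together with growth on one subspace of dimension $d-1$ (Theorem 2). For $d=2$ this recovers the conditions of [4, Theorem 2].

We know of no earlier quadratic rate for arbitrary compact uncertainty sets under (2) alone with subproblems whose dimension does not grow with $n$. There are two limitations. The small problems are nonconvex and must be solved globally, and nothing is gained when the subspaces fill $\mathbb R^n$.

Section 2 introduces models, §3 treats the eigenvalue characterization, and §4 the iteration. Applications and examples follow in §5 and §6, and conclusions in §7.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm. The letter $C$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$, depend only on the problem, the model and the point $z_*$ under study.

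## 2 Basic properties

**Definition 1 (Model).** *A model of size $d\ge2$ on an open cone $\mathcal O\subset\mathbb R^n\setminus\{0\}$ consists of a map $f:\mathcal O\to\mathbb R^d$ and nonempty compact convex sets $K,L\subset\mathbb R^d$ with the following properties. The map $f$ has locally Lipschitz second derivatives, $f(tz)=t^2f(z)$ for $t>0$, and*

$$
g(z)=\max_{a\in K}a^Tf(z),\qquad h(z)=\min_{b\in L}b^Tf(z)\qquad\text{for } z\in\mathcal O.
$$

There are two basic instances.

*The matrix model.* Let $V_1,\dots,V_d$ be symmetric matrices whose span contains $\mathcal A\cup\mathcal B$, and put $f_i(z)=z^TV_iz$. For $K$ and $L$ take the convex hulls of the coefficient vectors of $\mathcal A$ and $\mathcal B$, chosen by a fixed linear rule. This model is valid on $\mathbb R^n\setminus\{0\}$ for every problem (1).

*The regular model.* Near a regular point, $\frac12\nabla g(z)$ is the worst-case matrix times $z$, and likewise for $h$ [4, Lemma 2]. Hence $g$ and $h$ are of class $C^3$. Take $f=(g,h)$, $K=\{(1,0)\}$ and $L=\{(0,1)\}$. Here $d=2$, whatever the number of uncertain parameters.

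Given a model and $c\in\mathbb R^d$, define

$$
M(c,z)=\tfrac12\sum_{i=1}^dc_i\nabla^2f_i(z),\qquad Y(z)=\tfrac12[\nabla f_1(z),\dots,\nabla f_d(z)],\qquad \mathcal W(z)=\operatorname{range}Y(z).
$$

Euler's identity gives

$$
M(c,z)z=Y(z)c,\qquad Y(z)^Tz=f(z). \tag{3}
$$

From now on, $z_*\in\mathcal O$ is a unit vector with $\lambda=\rho(z_*)<\infty$. We write

$$
Y_*=Y(z_*),\qquad \mathcal W_*=\mathcal W(z_*),\qquad \mathcal N=\ker Y_*,\qquad r=\operatorname{rank}Y_*.
$$

Since $g(z_*)>0$, we have $f(z_*)\neq0$. By (3), $z_*\notin\mathcal W_*^\perp$ and $r\ge1$. Since $h(z_*)>0$, we can write $\rho=\Phi\circ f$ near $z_*$, where $\Phi$ is Lipschitz near $f(z_*)$.

For $c\in\mathcal N$, the function $c^Tf$ and its gradient vanish at $z_*$. Therefore

$$
c^Tf(z_*+w)=w^TM(c,z_*)w+O(\|c\|\|w\|^3),\qquad c\in\mathcal N. \tag{4}
$$

Let $R\in\mathbb R^{d\times r}$ have a range complementary to $\mathcal N$. Then $Y_*R$ is a basis of $\mathcal W_*$, and

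$$
\|y\|\le C\Big(\|R^Ty\|+\max_{c\in\mathcal N,\ \|c\|\le1}|c^Ty|\Big),\qquad y\in\mathbb R^d. \tag{5}
$$

Thus $f$ splits into the components $R^Tf$, which have independent gradients, and components that vanish to second order. The former can be matched exactly by a small correction.

**Lemma 1.** *Let $Z_*\in\mathbb R^{n\times r}$ have a range complementary to $\mathcal W_*^\perp$. If $v$ and $x$ are sufficiently close to $z_*$, and $Z$ is sufficiently close to $Z_*$, then there is $v'\in v+\operatorname{range}Z$ with*

$$
R^Tf(v')=R^Tf(x),\qquad \|v'-v\|\le C\|f(x)-f(v)\|.
$$

*Proof.* Consider the equation $R^Tf(v+Zs)=R^Ty$ for $s\in\mathbb R^r$. At $(s,v,Z,y)=(0,z_*,Z_*,f(z_*))$, its derivative in $s$ is $2(Y_*R)^TZ_*$, which is nonsingular. The implicit function theorem gives a locally unique $C^1$ solution $s(v,Z,y)$. By uniqueness, $s(v,Z,f(v))=0$, so $\|s(v,Z,y)\|\le C\|y-f(v)\|$. Take $y=f(x)$ and $v'=v+Zs$. □

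If a subspace has distance $\eta$ from $z_*$, Lipschitz continuity shows that it reproduces $\rho(z_*)$ up to $O(\eta)$. The next lemma improves this to $O(\eta^2)$, the accuracy of classical Ritz values, even if $\rho$ is not differentiable.

**Lemma 2.** *Let $x$ be sufficiently close to $z_*$. Let $\mathcal V$ be a subspace that contains $\mathcal W(x)$, and suppose that $\eta=\operatorname{dist}(z_*,\mathcal V)$ is sufficiently small. Then $\mathcal V$ contains a unit vector $v$ with*

$$
\|v-z_*\|\le C\eta,\qquad |\rho(v)-\lambda|\le C\eta^2.
$$

*Proof.* Let $v_0$ be the orthogonal projection of $z_*$ onto $\mathcal V$. The matrix $Z=Y(x)R$ has its range in $\mathcal V$ and is close to $Z_*=Y_*R$. Lemma 1, applied to the points $v_0$ and $z_*$, gives $v'\in\mathcal V$ with

$$
R^Tf(v')=R^Tf(z_*),\qquad \|v'-z_*\|\le C\eta.
$$

By (4), $c^T(f(v')-f(z_*))=O(\|c\|\eta^2)$ for $c\in\mathcal N$. Then (5) yields $\|f(v')-f(z_*)\|\le C\eta^2$. Since $\Phi$ is Lipschitz, $v=v'/\|v'\|$ has both properties. □

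## 3 Nonlinear eigenvalue problems

For $z\in\mathcal O$ with $\rho(z)<\infty$, define the compact convex set

$$
\mathcal C(z)=\{a-\rho(z)b:\ a\in K,\ a^Tf(z)=g(z),\ b\in L,\ b^Tf(z)=h(z)\}.
$$

We call $c=a-\rho(z)b\in\mathcal C(z)$ a *multiplier* if $Y(z)c=0$. By (3), this is the NEPv

$$
\mathcal Gz=\rho(z)\mathcal Hz,\qquad \mathcal G=M(a,z),\quad\mathcal H=M(b,z). \tag{6}
$$

In the regular model, (6) is the second-order NEPv of [4]. In the matrix model, $\mathcal G$ and $\mathcal H$ are convex combinations of worst-case matrices. In both cases $\mathcal G\succ0$; for the former see [4, Lemma 1].

We begin with the standard first-order condition, in the form needed later.

**Theorem 1 (First-order condition).** *If $z_*$ does not solve (6), there are $c\in\mathcal C(z_*)$ and $\alpha>0$ such that $\rho(z_*-tY_*c)\le\lambda-\alpha t$ for all small $t>0$. In particular, a local minimizer $z_*$ solves (6).*

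*Proof.* Let $w=Y_*c\ne0$ be the element of least norm in the convex set $Y_*\mathcal C(z_*)$. Then $w^TY_*c'\ge\|w\|^2$ for all $c'\in\mathcal C(z_*)$. Put

$$
\Psi(y)=\max_{c'\in K-\lambda L}c'^Ty,\qquad\text{so that}\qquad \Psi\circ f=g-\lambda h. \tag{7}
$$

This function vanishes at $z_*$, where the set of maximizers is $\mathcal C(z_*)$. By Danskin's theorem [5, Theorem 4.13], its derivative in the direction $-w$ is

$$
\max_{c'\in\mathcal C(z_*)}(-2w^TY_*c')\le-2\|w\|^2.
$$

Division by $h$ gives the claim. □

The following consequence of quadratic growth will replace the simplicity of the eigenvalue.

**Lemma 3.** *Suppose that (2) holds. For every nonzero $u\in\mathcal W_*^\perp$ there is $c\in\mathcal N$ with $u^TM(c,z_*)u\ne0$.*

*Proof.* Since $Y_*^Tu=0$, we have $f(z_*+tu)-f(z_*)=O(t^2)$. Lemma 1 and (4) give vectors $v(t)=z_*+tu+O(t^2)$ with

$$
R^Tf(v(t))=R^Tf(z_*),\qquad c^Tf(v(t))=t^2u^TM(c,z_*)u+O(\|c\||t|^3)\quad(c\in\mathcal N). \tag{8}
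$$

This construction does not use (2). If $u^TM(c,z_*)u=0$ for all $c\in\mathcal N$, then (5) and (8) imply $\rho(v(t))=\lambda+O(|t|^3)$. But $u$ is not parallel to $z_*$, because $z_*\notin\mathcal W_*^\perp$. Hence $\sin\angle(v(t),z_*)$ is bounded below by a positive multiple of $|t|$, which contradicts (2). □

When $\mathcal N$ is one-dimensional, we obtain a complete characterization.

**Theorem 2 (Second-order NEPv).** *Suppose that $z_*$ solves (6), that $\operatorname{rank}Y_*=d-1$, and that $0\notin\mathcal C(z_*)$. Put $M=\mathcal G-\lambda\mathcal H$ and $\mathcal T_*=\{u:Mu\in\mathcal W_*\}$.*

*(a) If $z_*$ is a local minimizer, then $M$ is positive semidefinite on $\mathcal W_*^\perp$. If in addition $\mathcal G\succ0$, then at most $d-2$ eigenvalues of $(\mathcal G,\mathcal H)$ lie in $(0,\lambda)$.*

*(b) The function $\rho$ has quadratic growth at $z_*$ if and only if $M$ is positive definite on $\mathcal W_*^\perp$ and the restriction of $\rho$ to $\mathcal T_*$ has quadratic growth at $z_*$. In this case $\dim\mathcal T_*=d-1$.*

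*Proof.* Let $c$ be the multiplier, so that $\mathcal N=\operatorname{span}\{c\}$ and $M=M(c,z_*)$. Separating $0$ from $\mathcal C(z_*)$ gives $p\in\mathbb R^d$ and $\alpha>0$ with $c^Tp=1$ and $c'^Tp\ge2\alpha$ for all $c'\in\mathcal C(z_*)$. By compactness, the maximizers in (7) satisfy $c'^Tp\ge\alpha$ when $y$ is near $f(z_*)$. For such $y$,

$$
\Psi(y+sp)\ge\Psi(y)+\alpha s,\qquad s\ge0. \tag{9}
$$

Choose $R$ with range $p^\perp$. Then $R^Ty=0$ implies $y=(c^Ty)p$.

(a) For $u\in\mathcal W_*^\perp$, (8) reads $f(v(t))=f(z_*)+sp$ with $s=t^2u^TMu+O(|t|^3)$. If $u^TMu<0$, then $s<0$ for small $t\ne0$. Applying (9) at $y=f(v(t))$ gives $\Psi(f(v(t)))\le\alpha s<0$. Thus $\rho(v(t))<\lambda$, a contradiction.

Since $Mz_*=0$, the matrix $M$ is positive semidefinite on $\mathcal W_*^\perp\oplus\operatorname{span}\{z_*\}$, which has codimension $d-2$. So $M$ has at most $d-2$ negative eigenvalues. If $\mathcal G\succ0$, simultaneous diagonalization shows that their number equals the number of eigenvalues of $(\mathcal G,\mathcal H)$ in $(0,\lambda)$.

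(b) Necessity follows from (a) and Lemma 3. For sufficiency, note that definiteness of $M$ on $\mathcal W_*^\perp$ gives $\mathbb R^n=\mathcal T_*\oplus\mathcal W_*^\perp$. In particular $\dim\mathcal T_*=d-1$. Also $z_*\in\mathcal T_*$, and the two summands are $M$-orthogonal.

Let $z$ be a unit vector with $\delta=\|z-z_*\|$ small. Write $z=v+u$ with $v\in\mathcal T_*$ and $u\in\mathcal W_*^\perp$. Both $v-z_*$ and $u$ are $O(\delta)$. As $Y_*^Tu=0$, it follows that $f(z)-f(v)=O(\delta^2)$. Lemma 1, with $Z=Z_*$ a basis of $\mathcal T_*$, gives $v'\in\mathcal T_*$ with $v'=v+O(\delta^2)$ and $R^Tf(v')=R^Tf(z)$. By (4) and $M$-orthogonality,

$$
f(z)=f(v')+\big(u^TMu+O(\delta^3)\big)p.
$$

We now use the Lipschitz continuity of $\Psi$, inequality (9), and the two hypotheses. For some $\gamma'>0$,

$$
\Psi(f(z))\ge\Psi(f(v'))+\alpha u^TMu-C\delta^3\ge\gamma'\big(\operatorname{dist}(v',\mathbb Rz_*)^2+\|u\|^2\big)-C\delta^3.
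$$

On the other hand,

$$
\delta/\sqrt2\le\operatorname{dist}(z,\mathbb Rz_*)\le\operatorname{dist}(v',\mathbb Rz_*)+\|u\|+C\delta^2.
$$

Hence $g(z)-\lambda h(z)$ is at least a positive multiple of $\delta^2$ for small $\delta$. This is (2). □

**Remark 1.** In the regular model, every solution of (6) satisfies the hypotheses of Theorem 2, with $\mathcal W_*=\operatorname{span}\{\mathcal Hz_*\}$. Part (a) says that $\lambda$ is the smallest positive eigenvalue. In (b), $\mathcal T_*=\operatorname{span}\{z_*\}$, so the condition on $\mathcal T_*$ is void. Quadratic growth therefore holds exactly when $\lambda$ is the smallest positive eigenvalue and is simple. Index bounds like the one in (a) are classical in constrained optimization; see [3]. Example 1 shows that the bound is attained.

## 4 SCF iterations

The rank condition of Theorem 2 is not assumed in this section.

### 4.1 A subspace from linear eigenvalue problems

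Let $x\in\mathcal O$ be a unit vector with $\rho(x)<\infty$. Let $c_1,\dots,c_d$ be orthonormal eigenvectors of $Y(x)^TY(x)$, ordered by increasing eigenvalue. Let $\Pi$ be the orthogonal projector onto $\mathcal W(x)^\perp$, and put $m=\dim\mathcal W(x)$. For $j=1,\dots,d-1$, define

$$
S_j(x)=\sum_{i=1}^jM(c_i,x)\,\Pi\,M(c_i,x)\succeq0. \tag{10}
$$

By (3), $S_j(x)x=0$. Let $\mathcal T_j(x)$ be spanned by orthonormal eigenvectors for the $m$ smallest eigenvalues of $S_j(x)$, the first of them being $x$. Ties may be broken arbitrarily. The search subspaces are

$$
\mathcal V_j(x)=\mathcal T_j(x)+\mathcal W(x),\qquad \dim\mathcal V_j(x)\le2m\le2d. \tag{11}
$$

The index $j$ is a guess for $\dim\mathcal N$. Trying every value avoids a threshold on the singular values of $Y(x)$.

---

**Algorithm 1** Subspace SCF iteration.

**Input:** a model, and a unit vector $z_0\in\mathcal O$ with $\rho(z_0)<\infty$.

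For $k=0,1,\dots$, as long as $z_k\in\mathcal O$:

1. Compute $\mathcal V_j(z_k)$ for $j=1,\dots,d-1$.
2. Choose a unit vector $z_{k+1}$ such that

$$
\rho(z_{k+1})+\tfrac12\|z_{k+1}-z_k\|^4\le\theta_k:=\min_j\ \min_{\substack{v\in\mathcal V_j(z_k)\\ \|v\|=1}}\big\{\rho(v)+\|v-z_k\|^4\big\}. \tag{12}
$$

---

The minimum exists because $\rho$ is lower semicontinuous. Any minimizer satisfies (12), and the factor $\frac12$ leaves room for inexact solutions. Since $z_k\in\mathcal V_j(z_k)$, we have $\theta_k\le\rho(z_k)$.

**Lemma 4.** *Suppose that (2) holds. There is $j\in\{1,\dots,d-1\}$ such that*

$$
\operatorname{dist}(z_*,\mathcal T_j(x))\le C\|x-z_*\|^2
$$

*for all unit vectors $x$ sufficiently close to $z_*$.*

*Proof.* If $\mathcal W_*=\mathbb R^n$, then $m=n$ for $x$ near $z_*$, and $\mathcal T_j(x)=\mathbb R^n$ for every $j$. Otherwise Lemma 3 gives $\mathcal N\neq\{0\}$, and we take $j=\dim\mathcal N=d-r$. We may again assume $m<n$. Put $\delta=\|x-z_*\|$.

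We first compare $c_1,\dots,c_j$ with $\mathcal N$. Since $\|Y(x)-Y_*\|\le C\delta$, the restriction of $Y(x)$ to $\mathcal N$ has norm $O(\delta)$. The Courant–Fischer theorem gives $\|Y(x)c_i\|\le C\delta$ for $i\le j$, and hence $\|Y_*c_i\|\le C\delta$. Let $c_i^*$ be the orthogonal projection of $c_i$ onto $\mathcal N$. As $Y_*$ is injective on $\mathcal N^\perp$,

$$
\|c_i-c_i^*\|\le C\delta,\qquad i\le j. \tag{13}
$$

Next we show that $z_*$ is nearly a null vector of $S_j(x)$. The map $z\mapsto Y(z)c_i^*$ has the Lipschitz Jacobian $M(c_i^*,z)$. Taylor expansion at $x$ and (3) give

$$
0=Y(x)c_i^*+M(c_i^*,x)(z_*-x)+O(\delta^2)=M(c_i^*,x)z_*+O(\delta^2).
$$

Together with (13), this yields

$$
M(c_i,x)z_*=M(c_i-c_i^*,x)x+O(\delta^2)=Y(x)(c_i-c_i^*)+O(\delta^2).
$$

The projector $\Pi$ annihilates the first term on the right. Therefore

$$
z_*^TS_j(x)z_*\le C\delta^4. \tag{14}
$$

It remains to find a spectral gap. We claim that there is $\tau>0$ such that, for $x$ near $z_*$,

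$$
\sum_{i=1}^j\big(u^TM(c_i,x)u\big)^2\ge\tau\qquad\text{for all unit }u\in\mathcal W(x)^\perp. \tag{15}
$$

If not, there is a sequence $x\to z_*$, with corresponding $u$ and $c_i$, along which the sum tends to zero. Pass to a subsequence along which $u$ and the $c_i$ converge. Since $Y(x)^Tu=0$, the limit of $u$ is a unit vector in $\mathcal W_*^\perp$. By (13), the limits of $c_1,\dots,c_j$ form an orthonormal basis of $\mathcal N$. The vanishing of the sum then contradicts Lemma 3.

For a unit vector $u\in\mathcal W(x)^\perp$ we have $\|\Pi M(c_i,x)u\|\ge|u^TM(c_i,x)u|$. So (15) gives $u^TS_j(x)u\ge\tau$ for all unit vectors in a subspace of codimension $m$. By the Courant–Fischer theorem, the $(m+1)$st smallest eigenvalue of $S_j(x)$ is at least $\tau$. Consequently,

$$
\tau\operatorname{dist}(z_*,\mathcal T_j(x))^2\le z_*^TS_j(x)z_*,
$$

and (14) completes the proof. □

### 4.2 Local convergence

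We can now prove the main result.

**Theorem 3 (Quadratic convergence).** *Let $\rho$ have quadratic growth at the unit vector $z_*$, and run Algorithm 1 with any model on an open cone containing $z_*$. There are $\varepsilon,C>0$ such that $\|z_k-z_*\|\le\varepsilon$ implies*

$$
\rho(z_{k+1})\le\rho(z_*)+C\|z_k-z_*\|^4,
$$

*and either $\rho(z_{k+1})<\rho(z_*)$ or*

$$
\|z_{k+1}-z_*\|\le C\|z_k-z_*\|^2.
$$

*Thus, from any sufficiently close $z_0$, the iterates converge Q-quadratically to $z_*$ unless they reach a value below $\rho(z_*)$. The latter cannot happen if $z_*$ is a global minimizer.*

*Proof.* Put $\delta=\|z_k-z_*\|$. For the index $j$ of Lemma 4, the subspace $\mathcal V_j(z_k)$ has distance at most $C\delta^2$ from $z_*$. It also contains $\mathcal W(z_k)$. By Lemma 2, it contains a unit vector $v$ with $\|v-z_*\|\le C\delta^2$ and $\rho(v)\le\lambda+C\delta^4$. Since $\|v-z_k\|\le C\delta$, condition (12) gives

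$$
\rho(z_{k+1})+\tfrac12\|z_{k+1}-z_k\|^4\le\lambda+C\delta^4. \tag{16}
$$

This proves the first estimate.

Suppose that $\rho(z_{k+1})\ge\lambda$. Then (16) implies $\|z_{k+1}-z_k\|\le C\delta$. For small $\varepsilon$, the vector $z_{k+1}$ therefore makes an acute angle with $z_*$ and lies in the neighborhood where (2) holds. Hence

$$
\tfrac\gamma2\|z_{k+1}-z_*\|^2\le\gamma\sin^2\angle(z_{k+1},z_*)\le\rho(z_{k+1})-\lambda\le C\delta^4.
$$

The last assertion follows by induction, after decreasing $\varepsilon$ so that $C\varepsilon\le\frac12$. □

In the matrix model, $M(c,x)=M(c)$ does not depend on $x$, and the construction can be repeated. Keep $c_1,\dots,c_d$ fixed and start from $\mathcal T_j^{(1)}=\operatorname{span}\{x\}$. Given $\mathcal T_j^{(s)}$, let

$$
\mathcal W_j^{(s)}=V_1\mathcal T_j^{(s)}+\dots+V_d\mathcal T_j^{(s)}.
$$

Define $\mathcal T_j^{(s+1)}$ as in §4.1, with $\mathcal W_j^{(s)}$ in place of $\mathcal W(x)$ in the definitions of $\Pi$ and $m$. By induction, $x\in\mathcal T_j^{(s)}$, $\mathcal W(x)\subset\mathcal W_j^{(s)}$, and $\dim\mathcal T_j^{(s)}\le d^{s-1}$.

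**Theorem 4 (Higher order).** *Let $q\ge2$ be an integer, and let $\rho$ have quadratic growth at $z_*$. In Algorithm 1, use the matrix model, the subspaces $\mathcal T_j^{(q)}+\mathcal W(z_k)$ of dimension at most $d^{q-1}+d$, and the exponent $2q$ on both sides of (12). Then the two estimates of Theorem 3 hold with the exponents $4$ and $2$ replaced by $2q$ and $q$, and with constants depending on $q$.*

*Proof.* The case $\mathcal W_*=\mathbb R^n$ is trivial as before. Otherwise take $j=\dim\mathcal N$, $x=z_k$ and $\delta=\|x-z_*\|$. Put $\eta_s=\operatorname{dist}(z_*,\mathcal T_j^{(s)})$, so that $\eta_1\le\delta$.

Let $v$ be the projection of $z_*$ onto $\mathcal T_j^{(s)}$, and let $\Pi_s$ be the projector onto $(\mathcal W_j^{(s)})^\perp$. We have $M(c_i^*)z_*=0$, and $\Pi_sM(c)v=0$ for every $c$. By (13),

$$
\|\Pi_sM(c_i)z_*\|=\|\Pi_sM(c_i-c_i^*)(z_*-v)\|\le C\delta\eta_s,\qquad i\le j.
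$$

The bound (15) applies on $(\mathcal W_j^{(s)})^\perp\subset\mathcal W(x)^\perp$. The last step in the proof of Lemma 4 therefore gives $\eta_{s+1}\le C\delta\eta_s$. Hence $\eta_q\le C\delta^q$. Lemma 2 now yields (16) with both exponents equal to $2q$, and the proof ends as for Theorem 3. □

### 4.3 Global convergence and implementation issues

**Theorem 5 (Global convergence).** *Suppose that $\mathcal O$ contains $\{z\ne0:\rho(z)\le\rho(z_0)\}$. Then $\rho(z_k)$ is nonincreasing in Algorithm 1, and every accumulation point solves (6). If $\rho$ has quadratic growth at one accumulation point, the whole sequence converges to that point Q-quadratically.*

*Proof.* Monotonicity follows from $\theta_k\le\rho(z_k)$. Let $z_*$ be an accumulation point. Since $g$ is bounded away from zero on the unit sphere and $\rho(z_k)\le\rho(z_0)$, we have $h(z_*)>0$. Thus $\rho(z_k)$ decreases to $\lambda=\rho(z_*)$, and $z_*\in\mathcal O$.

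Suppose that $z_*$ does not solve (6). Take $c$ from Theorem 1, and let $v(x)$ be the normalization of $x-tY(x)c$. For a fixed small $t>0$,

$$
\rho(v(z_*))+\|v(z_*)-z_*\|^4<\lambda.
$$

We have $v(z_k)\in\mathcal V_j(z_k)$. By continuity, $\theta_k<\lambda$ whenever $z_k$ is close enough to $z_*$. This contradicts $\rho(z_{k+1})\ge\lambda$.

The inequality $\rho(z_{k+1})\ge\lambda$ also excludes the first alternative in Theorem 3, which gives the last assertion. □

**Remark 2.** The local analysis uses only $j=\dim\mathcal N$. Under the rank condition of Theorem 2, and in particular at regular minimizers, it suffices to take $j=1$. If $Y(x)$ has full column rank and $M(c_1,x)$ is nonsingular, then

$$
\mathcal T_1(x)=\ker S_1(x)=M(c_1,x)^{-1}\mathcal W(x).
$$

The subspace then costs one factorization and $d$ linear solves.

**Remark 3.** Let $Q$ be an orthonormal basis of $\mathcal V_j(z_k)$. In the matrix model, the small problem in (12) is determined by $K$, $L$, $Q^Tz_k$ and the matrices $Q^TV_iQ$ of order at most $2d$. Its size is independent of $n$. Moreover, $m$ can be much smaller than $d$. If the uncertain matrices have the form $A_0+U\Delta U^T$ and $B_0+U\Delta'U^T$, and the $V_i$ are chosen in their span, then $m\le\operatorname{rank}U+2$.

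## 5 Applications

### 5.1 Common spatial pattern analysis

The robust filter of [4, §5.2] minimizes the worst case of $z^T\Sigma_-z/z^T(\Sigma_++\Sigma_-)z$ over positive definite covariance matrices. Equivalently, it minimizes the worst case of $z^T\Sigma_-z/z^T\Sigma_+z$. Each matrix is a nominal covariance plus a combination of $\kappa$ fixed matrices, so the matrix model has size $2\kappa+2$.

In [4], the coefficients range over ellipsoids. Theorems 3–5 allow any compact coefficient sets that preserve definiteness, such as boxes or finite sets of recorded scenarios. No derivative of the worst-case coefficients is required.

### 5.2 Robust generalized eigenvalue classifier

For the classifier of [4, §5.1], the explicit worst cases in [4, Lemma 4] give

$$
g=\sum_{i\in I}(|\ell_i|+\nu_i)^2,\qquad h=\sum_{i\in I'}\big(\max\{|\ell_i|-\nu_i,0\}\big)^2.
$$

Here $\ell_i$ is a linear function of $z$, and $\nu_i$ is an ellipsoidal norm of the normal vector of the hyperplane. Assume that this normal vector is nonzero at $z_*$.

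Call $i\in I$ a *contact* if $\ell_i(z_*)=0$, and $i\in I'$ a contact if $|\ell_i(z_*)|=\nu_i(z_*)$. All other terms are smooth near $z_*$. With $t_i=|\ell_i|-\nu_i$, the contact terms near $z_*$ are, respectively,

$$
\ell_i^2+\nu_i^2+\max_{|s|\le1}2s\,\ell_i\nu_i,\qquad t_i^2+\min_{0\le s\le1}\big(2s\,t_i\|z\|+s^2\|z\|^2\big).
$$

We obtain a model from the smooth parts of $g$ and $h$, the function $\|z\|^2$, and one function $\ell_i\nu_i$ or $t_i\|z\|$ per contact. Its size is three plus the number of contacts, regardless of the number of data points. Once the contacts have been identified, Theorem 3 applies at every minimizer with quadratic growth.

## 6 Examples

In all three examples, $\mathcal B=\{I\}$, $z_*$ is the first coordinate vector, and $z_*$ is not regular.

**Example 1 (Eigenvalue ordering).** Let $3\le d\le n$, and write $z=(\zeta,u,w)$ with $\zeta\in\mathbb R$ and $u\in\mathbb R^{d-2}$. Take

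$$
g(z)=d\|z\|^2+\big(\|w\|^2-\|u\|^2\big)+\max_{\|\mu\|_\infty\le1}\sum_{i=1}^{d-2}2\mu_i\zeta u_i.
$$

The functions $\|z\|^2$, $\|w\|^2-\|u\|^2$ and $2\zeta u_i$ form a model of size $d$ that satisfies the hypotheses of Theorem 2. Near $z_*$ we have $g-d\|z\|^2\ge\|u\|^2+\|w\|^2$, so (2) holds with $\lambda=d$. The only multiplier corresponds to $\mu=0$, and then $\mathcal G=dI+\operatorname{diag}(0,-I,I)$. Exactly $d-2$ eigenvalues lie below $\lambda$, so the bound in Theorem 2(a) is sharp.

**Example 2 (No definite multiplier).** This example is in the spirit of [1]. Write $z=(\zeta,u_1,u_2,w)$ and take

$$
g(z)=2\|z\|^2+\|w\|^2+\max_{i=0,1,2}\Big\{(u_1^2-u_2^2)\cos\tfrac{2\pi i}3+2u_1u_2\sin\tfrac{2\pi i}3\Big\}.
$$

The maximum is at least $\frac12(u_1^2+u_2^2)$, so (2) holds with $\lambda=2$. There is a model with $d=4$ and $\operatorname{rank}Y_*=1$. For every multiplier, $\mathcal G-\lambda\mathcal H$ has trace zero on the $(u_1,u_2)$-plane, which lies in $\mathcal W_*^\perp$. It is therefore never positive definite there. The rank condition cannot be dropped from Theorem 2(b), whereas Theorem 3 applies.

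**Example 3 (Accumulating local minimizers).** Let $\varphi$ be a $\pi$-periodic function with Lipschitz derivative such that

$$
\varphi(\theta)=\theta^2\big(2+\sin(5\log|\theta|)\big)\qquad\text{near }\theta=0.
$$

Let $\kappa$ bound both $|\varphi'|$ and the Lipschitz constant of $\varphi'$. For $|t|\le\pi/2$,

$$
\varphi(\theta+t)-\varphi(\theta)-\tfrac12\varphi'(\theta)\sin2t\ge-\kappa\big(\tfrac12+\tfrac\pi3\big)t^2\ge-4\kappa\sin^2t.
$$

Define $A_\theta\in\mathbb R^{2\times2}$ by requiring its quadratic form at $(\cos(\theta+t),\sin(\theta+t))$ to equal

$$
\beta+\varphi(\theta)+\tfrac12\varphi'(\theta)\sin2t-4\kappa\sin^2t.
$$

For large $\beta$, these matrices are positive definite. The maximum of their quadratic forms on the unit circle is $\beta+\varphi$. Take $\mathcal A=\{\operatorname{diag}(A_\theta,\beta'I_{n-2})\}$ with $\beta'>\beta+\max\varphi$.

Then (2) holds, and there is a matrix model with $d=4$. However, $\varphi'$ changes sign infinitely often near zero, so other local minimizers of $\rho$ accumulate at $z_*$. No method that stays at local minimizers can be locally convergent to $z_*$. This is why the small problems in (12) are solved globally. Theorem 3 applies, with subspaces of dimension at most eight for every $n$.

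## 7 Concluding remarks

The quadratic rate for robust RQ minimization does not depend on smooth worst-case parameters. Under quadratic growth, linear eigenvalue problems locate a subspace of dimension at most $2d$ that approximates the minimizer to second order. On that subspace the nonsmooth objective is accurate to fourth order, whatever the shape of the uncertainty sets.

We have not treated nonisolated minimizers, and we have not analyzed the cost of the small nonconvex problems. The method gives no reduction at nonregular points for which the gradients of every available model span $\mathbb R^n$. Its practical performance remains to be tested.
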